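# A Direct Proof of the Linear Programming Upper Bound for Constrained Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Poupart et al. (2015) approximate a finite, discounted, constrained partially observable Markov decision process (CPOMDP) by a linear program that interpolates among finitely many beliefs. Their main theorem says that the value of this program is an upper bound on the optimal constrained reward. We give a short, self-contained proof. One matrix identity turns each feasible policy into a feasible point of the program with the same reward and costs. The argument uses no strong duality, optimality equation, convexity of value functions or side information about the hidden state.

## 1 Introduction

An agent that acts on noisy observations must often respect a budget, such as a limit on energy or on the frequency of failures. CPOMDPs express such budgets as bounds on expected discounted costs (Isom, Meyn, and Braatz 2008). Since exact solutions are rarely within reach, it is useful to know how much reward an approximate policy gives up. Poupart et al. (2015, Thm. 1) answer this question by showing that their approximate linear program (LP) never underestimates the optimum.

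Their argument is brief because it rests on several other results. Strong duality supplies weights for the costs. A second dual program, over the entire belief space, bounds the constrained optimum. With the weights fixed, both duals are identified with optimal value functions. These are then compared by an inequality of Hauskrecht (2000), which itself needs the convexity of POMDP value functions and the monotonicity and convergence of value iteration.

We prove the theorem from the definitions, for finite discounted models with any number of constraints and any convex interpolation rule. The idea is to leave the policy unchanged and feed it observations generated by the interpolated model. The occupancy frequencies of this run satisfy the flow equations of the LP, and a one-line induction shows that they give the correct reward and costs. The contribution is this proof. The bound is due to Poupart et al., and Section 6 credits the earlier ideas on which the argument draws.

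## 2 Background

A CPOMDP has finite sets $S$, $A$ and $O$ of states, actions and observations, transition probabilities $\Pr(s'|s,a)$, observation probabilities $\Pr(o|s',a)$, a discount factor $\gamma\in(0,1)$ and an initial belief $b_0$. It also has a reward function $R(s,a)$ and cost functions $C_k(s,a)$ with bounds $c_k$, for $k=1,\dots,K$. Rewards and costs may have either sign.

We write beliefs (distributions over $S$) as row vectors and define the matrices $M_{ao}(s,s')=\Pr(s'|s,a)\Pr(o|s',a)$. The updated belief $b^{ao}$ is defined by

$$bM_{ao}=\Pr(o|b,a)\,b^{ao} \tag{1}$$

where $\Pr(o|b,a)$ is the sum of the entries of $bM_{ao}$. When this sum is zero, we set $b^{ao}=b_0$, and both sides vanish.

A history $h$ is a finite sequence of action-observation pairs. We write $|h|$ for the number of pairs, $\emptyset$ for the empty history and $hao$ for $h$ followed by $(a,o)$. A policy assigns an action distribution $\pi(\cdot|h)$ to each history. This class includes all deterministic or stochastic belief-based policies, since the belief is a function of the history.

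Let $p_h(s)$ be the probability that the first $|h|$ steps under $\pi$ produce history $h$ and end in state $s$. By the definition of the process,

$$p_\emptyset=b_0,\qquad p_{hao}=\pi(a|h)\,p_hM_{ao} \tag{2}$$

For any function $f(s,a)$, let $f_a$ be the column vector $f(\cdot,a)$. The expected discounted total of $f$ is

$$V_f^\pi(b_0)=E\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\,\Big|\,\pi\Big]=\sum_{h,a}\gamma^{|h|}\pi(a|h)\,p_hf_a \tag{3}$$

A policy is *feasible* if $V_{C_k}^\pi(b_0)\le c_k$ for all $k$. The optimal value $V_R^*(b_0)$ is the supremum of $V_R^\pi(b_0)$ over feasible policies. An infeasible maximization problem has value $-\infty$.

## 3 Approximate Linear Programming

We now recall the program of Poupart et al. (2015). Let $\hat B$ be a finite set of beliefs that contains $b_0$. For every $b\in\hat B$, $a$ and $o$, let $w(\cdot,b^{ao})$ be a probability distribution over $\hat B$ such that

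$$\sum_{b'\in\hat B}w(b',b^{ao})\,b'=b^{ao} \tag{4}$$

Poupart et al. put the corners of the simplex in $\hat B$, so that such weights exist, and choose them to minimize $\sum_{b'}w(b',b^{ao})\|b'-b^{ao}\|_2^2$. Any choice will do for the upper bound. For $b,b'\in\hat B$, define

$$Q_{ao}(b,b')=\Pr(o|b,a)\,w(b',b^{ao}),\qquad \widetilde{\Pr}(b'|b,a)=\sum_oQ_{ao}(b,b') \tag{5}$$

For fixed $b$ and $a$, the numbers $Q_{ao}(b,b')$ form a distribution over pairs $(o,b')$. With the notation $\bar f(b,a)=bf_a$, the approximate LP is

$$\begin{aligned}
\hat V_R^*(b_0)=\max_{y\ge0}\quad&\sum_{b,a}y(b,a)\bar R(b,a)\\
\text{s.t.}\quad&\sum_{a'}y(b',a')=\delta(b',b_0)+\gamma\sum_{b,a}y(b,a)\widetilde{\Pr}(b'|b,a)\quad\forall b'\\
&\sum_{b,a}y(b,a)\bar C_k(b,a)\le c_k\quad\forall k
\end{aligned} \tag{6}$$

Here $\delta$ is the Kronecker delta, and we call the equality constraints the *flow equations*. The dual LP is

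$$\begin{aligned}
\min_{\mathcal V,\;z\ge0}\quad&\mathcal V(b_0)+\sum_kc_kz_k\\
\text{s.t.}\quad&\mathcal V(b)\ge\bar R(b,a)-\sum_kz_k\bar C_k(b,a)+\gamma\sum_{b'}\widetilde{\Pr}(b'|b,a)\mathcal V(b')\quad\forall b,a
\end{aligned} \tag{7}$$

## 4 Policy Evaluation

Although the interpolated model is approximate, it evaluates every policy of the original CPOMDP exactly. The upper bound follows at once.

**Theorem 1.** *Consider a finite discounted CPOMDP, with $\hat B$ and $w$ as in Section 3. For every policy $\pi$, there is a solution $y\ge0$ of the flow equations such that*

$$\sum_{b,a}y(b,a)\bar f(b,a)=V_f^\pi(b_0)\quad\text{for all } f:S\times A\to\mathbb R \tag{8}$$

*Consequently, the optimal values of LP (6) and of its dual (7) are at least $V_R^*(b_0)$.*

*Proof.* Run $\pi$ in the interpolated model, starting at $b_0$ with the empty history. At point $b\in\hat B$ with history $h$, draw $a$ from $\pi(\cdot|h)$, draw $(o,b')$ with probability $Q_{ao}(b,b')$, and continue at $b'$ with history $hao$. Let $x_h(b)$ be the probability that the first $|h|$ steps produce $h$ and end at $b$. As row vectors,

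$$x_\emptyset=\delta(\cdot,b_0),\qquad x_{hao}=\pi(a|h)\,x_hQ_{ao} \tag{9}$$

Define

$$y(b,a)=\sum_h\gamma^{|h|}\pi(a|h)\,x_h(b)\ \ge0 \tag{10}$$

The histories of each length have total probability 1, so this series and those below converge absolutely. Every nonempty history can be written as $hao$ in exactly one way. Hence Eq. 9 and 10 give the flow equations:

$$\sum_{a'}y(b',a')=x_\emptyset(b')+\sum_{h,a,o}\gamma^{|h|+1}x_{hao}(b')=\delta(b',b_0)+\gamma\sum_{b,a}y(b,a)\sum_oQ_{ao}(b,b')$$

Next, let $F$ be the matrix whose rows are the beliefs in $\hat B$, that is, $F(b,s)=b(s)$. Then

$$Q_{ao}F=FM_{ao} \tag{11}$$

because row $b$ of each side is $\Pr(o|b,a)\,b^{ao}$, by Eq. 4 on the left and Eq. 1 on the right. It follows by induction that $x_hF=p_h$ for all $h$. Indeed, $x_\emptyset F=b_0$ and

$$x_{hao}F=\pi(a|h)\,x_hQ_{ao}F=\pi(a|h)\,x_hFM_{ao}=\pi(a|h)\,p_hM_{ao}=p_{hao}$$

We obtain Eq. 8 by substitution:

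$$\begin{aligned}
\sum_{b,a}y(b,a)\bar f(b,a)&=\sum_{h,a}\gamma^{|h|}\pi(a|h)\,x_hFf_a&&\text{(by Eq. 10)}\\
&=V_f^\pi(b_0)&&\text{(by $x_hF=p_h$ and Eq. 3)}
\end{aligned}$$

Now suppose that $\pi$ is feasible. Taking $f=C_k$ shows that $y$ is feasible for LP (6), and taking $f=R$ shows that $\hat V_R^*(b_0)\ge V_R^\pi(b_0)$. For any feasible point $(\mathcal V,z)$ of LP (7), multiply its constraints by $y(b,a)$ and add them. The flow equations reduce the terms in $\mathcal V$ to $\mathcal V(b_0)$, which leaves

$$\mathcal V(b_0)\ge V_R^\pi(b_0)-\sum_kz_kV_{C_k}^\pi(b_0)\ge V_R^\pi(b_0)-\sum_kc_kz_k$$

Both bounds follow by taking the supremum over feasible $\pi$. If there is no feasible policy, they are trivial. □

The proof does not require an optimal policy or optimal dual weights to exist. It also shows that LP (6) is feasible whenever the CPOMDP is.

The construction only goes in one direction. A solution of the LP may base its actions on the current point of $\hat B$, whereas $\pi$ sees only $h$. This is why the bound can be strict, and why the controller extracted from the LP can have true costs that differ from the computed ones.

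## 5 Belief Set Generation

This section concerns the use of the bound and plays no part in its proof. Poupart et al. (2015, Alg. 2) start from the corners and $b_0$, and convert each LP solution into a controller. In node $b$, the controller draws $a$ with probability $\pi(a|b)\propto y(b,a)$. After observing $o$, it draws the next node from $w(\cdot,b^{ao})$. They enlarge $\hat B$ until the true reward of the controller is at least $\hat V_R^*(b_0)-\epsilon$. By Thm. 1, that reward is then at least $V_R^*(b_0)-\epsilon$.

They also argue informally that this loop terminates (their Thm. 3). We do not reprove that separate claim, because it fails for the generation rule as printed. Line 5 of their Alg. 3 proposes only the successors $\sum_a\pi(a|b)\,bM_{ao}$, which are averaged over actions, and these can miss the beliefs that matter.

For example, take states $\{0,1,2,3\}$ with corner beliefs $e_s$, actions $\{1,2\}$, a single observation and $b_0=e_0$. From state 0, action $a$ leads to state $a$ with probability $3/4$ and to state $3-a$ otherwise. All other transitions lead to state 3. Let $R(0,1)=R(1,1)=R(2,2)=1$, $C(0,1)=1$ and $c=1/2$, with all other rewards and costs zero. Choosing a uniform first action and then repeating it is feasible and earns $1/2+3\gamma/4$.

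Let $m=(e_1+e_2)/2$. Whether $\hat B$ consists of the corners alone or of the corners and $m$, the two initial actions have equal continuation values in the LP. Every optimal solution therefore randomizes equally at $e_0$ and plays $a$ at $e_a$ for $a=1,2$. The only successors proposed are $m$ and $e_3$, so $\hat B$ stops growing once $m$ is added.

Before $m$ is added, the controller's second action matches the state with probability $(3/4)^2+(1/4)^2=5/8$. Afterwards, the successor of $e_0$ under $a$ is interpolated as $(e_a+m)/2$, and the probability is $\frac12\cdot\frac34+\frac12\cdot\frac12=5/8$ again. Thus every controller earns $1/2+5\gamma/8$, while the LP value is at least $1/2+3\gamma/4$. The loop never stops if $\epsilon<\gamma/8$.

## 6 Related Work

Upper bounds by belief interpolation go back to Lovejoy (1991). The usual proof establishes that the optimal value function is convex and applies Jensen's inequality within dynamic programming (Hauskrecht 2000; see Bork et al. 2020 for reachability objectives). This treats one objective at a time, so Poupart et al. (2015) first combine the reward and costs by duality. Eq. 8 is an equality for all objectives at once, which removes both stages.

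The closest earlier approach gives the agent extra information. Following Zhang and Liu (1997), Yu and Bertsekas (2004, Prop. 1) use this idea to prove an interpolation inequality without convexity. Yu (2006) develops it through fictitious processes, matches each POMDP policy with a policy of the modified belief MDP, and derives bounds for constrained average cost problems.[^1] The idea of matching policies should therefore be credited to that work.

For LP (6), the information approach amounts to adjoining a signal whose law depends on the hidden state. One checks that the original process is preserved, shows that the posteriors given the signals lie in $\hat B$ and follow Eq. 5, and passes to the belief MDP and then to occupancy frequencies. Our proof keeps only the last step, which is the standard flow calculation (Altman 1999). Eq. 11 replaces the others. We never construct a joint law for the hidden state and the point of $\hat B$, and never need to show that this point is a posterior.

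Identities of the form of Eq. 11 are known as intertwining relations for Markov processes (Rogers and Pitman 1981). Together with $\bar f(\cdot,a)=Ff_a$, Eq. 11 is also the condition for lossless linear compression of Poupart and Boutilier (2002), who use it to preserve policy values while shrinking a POMDP. We apply their principle with the roles exchanged. When the point of $\hat B$ is hidden from the policy, the original POMDP is a lossless compression of its own approximation.

[^1]: This account of the thesis is from memory and has not been checked against its full text.

## 7 Conclusion

We proved the upper bound of Poupart et al. (2015) for finite discounted CPOMDPs by exhibiting, for each feasible policy, a feasible point of the approximate LP with the same reward and costs. The proof consists of one matrix identity, one induction and a sum over histories. It never uses the nonnegativity of $F$, and it would be interesting to know whether interpolation points outside the belief simplex can yield useful bounds with smaller programs.
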